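# Minimax Mixed Membership Estimation in Partial Correlation Networks with Arbitrary Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Summary

Units in a large panel can differ by orders of magnitude in their number of conditional-dependence links, yet the theory of mixed-membership partial-correlation networks assumes comparable degrees and well-separated groups. We remove both restrictions. A trimmed spectral estimator satisfies a finite-sample bound that depends on the whole degree sequence, contains no logarithms, and needs no assumption on the vertex search. Under the conditions of Wang & Xu (2026), it improves their rate $K\log^2N\,(\log N/d_{\min}+N/T)$ to $1/d_{\min}+N/T$. For a fixed number of groups and bounded link weights, we prove matching lower bounds for each degree sequence. There are two minimax rates: one when the sample covariance is only known to concentrate in operator norm, and a faster one under an additional variance condition. They agree when degrees are comparable, but in general the first can be the square root of the second.

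**Keywords:** Concentration matrix; degree heterogeneity; minimax rate; serial dependence; vertex search. *JEL Classification:* C32; C38; C55

## 1 Introduction

Partial-correlation networks describe which series in a panel remain dependent once all the others are held fixed. Brownlees et al. (2022) model such a network as a latent graph with communities. Wang & Xu (2026) allow overlapping groups and weighted links. For $N$ series, $T$ periods, $K$ groups and smallest expected degree $d_{\min}$, their Theorem 4 bounds the average squared membership error by

$$
O_p\Big[K\log^2N\Big(\frac{\log N}{d_{\min}}+\frac NT\Big)\Big].\tag{1}
$$

That result requires all expected degrees to have the same order, which rules out both dominant and peripheral units. It also requires a signal bounded away from zero, delocalized eigenvectors, and a vertex search that is assumed to be accurate. No lower bound accompanies it.

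We make three contributions. First, we prove an upper bound without these restrictions (Theorem 1). Let $d_i$ be the expected degrees, $V$ their sum, $\lambda$ the smallest signal eigenvalue and $\rho$ the strength of partial correlation. Define

$$
R(x)=\frac1N\sum_i\min\Big(1,\frac x{d_i}\Big),\qquad
\Psi(x)=\max\Big\{\frac1N\sum_i a_i:\ 0\le a_i\le1,\ \frac1N\sum_i d_ia_i\le x\Big\}.
$$

For fixed $K$, when the sample covariance concentrates at the rate $\sqrt{N/T}$, the error has order at most

$$
R(\lambda^{-2})+\Psi\Big(\frac{V}{\rho^2\lambda^2T}\Big).\tag{2}
$$

Under a further variance condition, $\Psi$ can be replaced by $R$. A version of the bound holds uniformly over $K\le\sqrt N$ and removes $K$ and all logarithms from (1).

Second, both rates are minimax up to constants, for each degree sequence, when link weights are independent and bounded (Theorem 2).

Third, over an explicit range of $T$, the rate (2) stays minimax in the exact model of Wang and Xu, with Beta weights and a Gaussian panel (Theorem 3). In particular, once their bound on the degree ratio is dropped, no estimator attains (1) in general.

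The paper is related to two strands of work. For an observed network, Jin et al. (2024) introduce Mixed-SCORE and Jin & Ke (2017) give a lower bound. Ke & Wang (2025) find the optimal $\ell_1$ rate under severe heterogeneity up to a logarithm, and the first term of (2) is the squared-error counterpart of their rate. Their method regularizes the Laplacian with observed degrees, which a panel does not provide. For latent networks with pure memberships, Martin et al. (2026) study spectral clustering of autoregressions, and Chevallier & Ost (2024) give upper and lower bounds in a binary dynamic model. To our knowledge, the second term of (2) and its optimality are new.

Section 2 gives the model, the estimator and the theory. Section 3 contains examples and Section 4 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 The model

We write $\|\cdot\|$ for the Euclidean and operator norms and $A_i$ for row $i$ of $A$. The symbol $\le$ between matrices is entrywise, and $\preceq$ is the semidefinite order.

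Let $\Pi\in\mathbb R^{N\times K}$ have rows $\pi_i$ in the probability simplex. Let $B\in[0,1]^{K\times K}$ be positive definite with unit diagonal, let $\theta_i>0$, and put $\Omega_{ij}=\theta_i\theta_j\pi_iB\pi_j'$.

**Definition 1.** The latent network $W$ is symmetric with zero diagonal. Its entries above the diagonal are independent, lie in $[0,1]$ and have means $\Omega_{ij}$. Let $d_{W,i}=\sum_jW_{ij}$, $D_W=\operatorname{diag}(d_{W,i})$ and $M_W=D_W^{-1/2}WD_W^{-1/2}$, with zero rows at isolated nodes. Given $W$, the panel $\{Y_t\}$ is stationary with mean zero and covariance $\Sigma=\Lambda^{-1}$, where

$$
\Lambda=\sigma^{-2}\{I+\phi(I-M_W)\},\qquad \sigma^2,\phi>0.
$$

The model of Wang and Xu is the case of a Gaussian panel with *two-path weights*. There, link $\{i,j\}$ is present with probability $\Theta_i\Theta_j\pi_iB\pi_j'$, and it then has a Beta weight with mean $u_iu_j$ and concentration $\kappa_{ij}$. Thus $\theta_i=u_i\Theta_i$.

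Put $d_i=\sum_j\Omega_{ij}$, $V=\sum_id_i$, $\bar d=V/N$ and $\mathcal D=\operatorname{diag}(d_i)$. The matrix $\mathcal M=\mathcal D^{-1/2}\Omega\mathcal D^{-1/2}$ has largest eigenvalue one. Let $\lambda>0$ be a lower bound on its $K$-th largest eigenvalue, and let $\rho=\phi/(1+\phi)$. Both may tend to zero. The loss is

$$
\mathcal L(\hat\Pi,\Pi)=\min_{\mathcal P}N^{-1}\|\hat\Pi\mathcal P-\Pi\|_F^2,
$$

where $\mathcal P$ ranges over permutation matrices.

For growing $K$ we use a worst-group version of $R$,

$$
R^*(x)=\max_k\frac KN\sum_i\pi_{ik}\min(1,x/d_i).
$$

The functions $R$ and $\Psi$ are concave, nondecreasing and zero at the origin. Appendix B shows that

$$
\tfrac14\min(1,x/\bar d)\le R(x)\le\Psi(x)\le2\sqrt{R(x)},\qquad R\le R^*\le KR.\tag{3}
$$

### 2.2 Algorithm

The estimator uses a threshold $\tau\in(0,\infty]$ and a large constant $L$.

**Algorithm 1.**

1. Compute $\hat\Sigma=T^{-1}\sum_tY_tY_t'$, $\hat\Lambda=\hat\Sigma^{-1}$ and $\hat H=-\operatorname{offdiag}(\hat\Lambda)/(N^{-1}\operatorname{tr}\hat\Lambda)$.
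2. Keep the nodes in $\mathcal S=\{i:\|\hat H_i\|\le\tau\}$, and let $S$ be the diagonal indicator matrix of $\mathcal S$.
3. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_K$ be the largest eigenvalues of $S\hat HS$, with orthonormal eigenvectors $\hat X\in\mathbb R^{N\times K}$.
4. Minimize, to within $1/N$,
$$\|\hat XP-\tilde F\|+\|\tilde U'\hat XP-I_K\|$$
over $P\in\mathbb R^{K\times K}$ and nonnegative $\tilde F,\tilde U\in\mathbb R^{N\times K}$ with $\|P\|,\|\tilde U\|\le L$.
5. Set $\tilde b_k=\{(\tilde U'S\hat HS\tilde U)_{kk}\}_+^{1/2}$ and $\hat b_k=\min(\tilde b_k,L^3\min_l\tilde b_l)$.
6. For every node $i$, let $y_i$ be row $i$ of $\hat H\hat X\operatorname{diag}(\hat\lambda)^{-1}P\operatorname{diag}(\hat b)$. Let $\hat\pi_i$ be the Euclidean projection of $y_i/(y_i\mathbf 1)$ onto the simplex.

If $\hat\Sigma$ is singular, $\hat\lambda_K\le0$ or $y_i\mathbf 1\le0$, set $\hat\pi_i=\mathbf 1'/K$.

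Step 2 is needed because a link between two low-degree nodes creates a large entry of $M_W$. Removing heavy rows is a known remedy for such entries (Feige & Ofek 2005, Le et al. 2017, Rebrova 2018). Row norms suit the present problem because operator-norm accuracy is enough to estimate them. Step 4 replaces the vertex search. Step 5 imposes $B_{kk}=1$, as in Jin et al. (2024). Step 6 is a Nyström extension that also covers the removed nodes.

For fixed $P$, Step 4 is a convex program, and its objective is $(1+L)$-Lipschitz in $P$. A grid over $P$ therefore solves it with $N^{O(K^2)}$ convex programs.

### 2.3 Theory

Let $\mathcal I_k$ be the set of pure nodes of group $k$, and fix $C_0\ge1$.

**Assumption 1 (Size).** $2\le K\le\sqrt N$, $d_{\min}\ge100\log N$ and $\max_i\Omega_{ii}\le C_0$.

**Assumption 2 (Pure nodes and balance).** For all $k,i,j$:

(i) $\sum_{l\in\mathcal I_k}d_l\ge V/(C_0K)$;

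(ii) $\sum_ld_l\pi_{lk}\le C_0V/K$, $\ \sum_l\pi_{lk}\le C_0N/K$ and $d_i/\theta_i\le C_0d_j/\theta_j$.

For bounded $K$, part (ii) follows from part (i) after enlarging $C_0$ (Appendix B). Neither assumption requires $d_{\max}/d_{\min}$ to be bounded.

The panel enters through

$$
\mathcal E=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I,\qquad\mathcal A_\eta=\{\|\mathcal E\|\le\eta\}.
$$

Assumption 3 of Wang and Xu corresponds to $\eta\asymp\sqrt{N/T}$. We allow any $\eta>0$. The next condition is used only for the faster rate.

**Assumption 3 (Variance).** $\mathbb E\{(a'\mathcal Eb)^2\mid W\}\le\eta^2/N$ for all unit vectors $a,b$.

By Isserlis' formula, it holds with $\eta\asymp\sqrt{N/T}$ for a Gaussian panel if the squared operator norms of its standardized autocovariances have a bounded sum.

Define

$$
\delta^2=\frac1{\bar d}+\frac{\eta^2}{\rho^2},\qquad\varepsilon=\frac\delta\lambda,\qquad x_\eta=\frac{\bar d\eta^2}{\rho^2\lambda^2}.
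$$

We call the tuning *admissible* if $L\ge L_0(C_0)$, a sufficiently large constant, and one of the following holds:

- $L\rho\delta\le\tau\le2L\rho\delta$;
- $\tau=\infty$ and $d_{\min}^2\ge\bar d\log N$.

In the upper bounds, $c$ and $C$ denote positive constants that depend only on $C_0$ and $L$. In Lemmas 1 and 2 they depend only on $C_0$. Lemmas 1, 2, 3 and 5 take Assumptions 1 and 2 as given and $N$ as large.

#### 2.3.1 Population structure

Put $p_{ij}=\Omega_{ij}/(d_id_j)$.

**Lemma 1.** *There are $\beta>0$ and $f_i>0$ with $cKd_i/V\le f_i^2\le Kd_i/V$ such that $F_0=\operatorname{diag}(f)\Pi$ satisfies $\mathcal M=\beta F_0BF_0'$. Moreover:*

(i) *$cI\preceq F_0'F_0\preceq CI$, $\ \|\Pi\|^2\le CN/K$ and $c\lambda I\preceq\beta B\preceq CI$;*

(ii) *$p_{ij}\le CK/V$, $\ \sum_jp_{ij}\le C/\bar d$ and $\sum_jp_{ij}\min(1,x/d_j)\le CR^*(x)/\bar d$.*

#### 2.3.2 Perturbation with unequal degrees

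The normalized network need not concentrate at the rate $\bar d^{-1/2}$. It does so once each node is weighted by its own row norm. Put

$$
Z=\mathcal D^{-1/2}W\mathcal D^{-1/2},\qquad r_i=1+\|Z_i\|^2/\delta^2,\qquad D_r=\operatorname{diag}(r_i).
$$

Call node $i$ *regular* if $\|Z_i\|^2\le C_1\delta^2$, where $C_1=C_1(C_0)$ is large.

**Lemma 2.** *For any deterministic $\delta\ge\bar d^{-1/2}$, there is an event $\mathcal G$ of probability at least $1-CN^{-2}$ on which:*

(i) *$d_i/2\le d_{W,i}\le2d_i$ for all $i$;*

(ii) *$\|D_r^{-1/2}(Z-\mathcal M)D_r^{-1/2}\|\le C\delta$;*

(iii) *for each $k$, regular nodes carry at least half of $\sum_{i\in\mathcal I_k}d_i$;*

(iv) *if $d_{\min}^2\delta^2\ge\log N$, every node is regular.*

Let $\Gamma=\mathcal D^{1/2}D_W^{-1/2}$, so that $M_W=\Gamma Z\Gamma$. Put

$$
\hat M=-(\sigma^2/\phi)\operatorname{offdiag}(\hat\Lambda),\qquad\Delta=\hat M-\Gamma\mathcal M\Gamma .
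$$

**Lemma 3.** *Suppose the tuning is admissible and $\eta\le1/2$. On $\mathcal G\cap\mathcal A_\eta$, we have $\|D_r^{-1/2}\Delta D_r^{-1/2}\|\le C\delta$. The set $\mathcal S$ contains every regular node, and $r_i\le C$ for $i\in\mathcal S$.*

The matrix $\hat H$ is a positive multiple of $\hat M$, and the output of Steps 3–6 is unaffected by this multiple. We analyze those steps with $\hat M$ in place of $\hat H$.

#### 2.3.3 Vertex search and membership recovery

A classical fact is that a nonnegative matrix with a nonnegative inverse is a scaled permutation. Step 4 rests on a stable version whose constants do not depend on the dimension.

**Lemma 4.** *Let $A,A^\sharp$ be nonnegative $K\times K$ matrices with norms at most $m$, where $m\ge1$. Suppose $\|A^\sharp A-I\|\le\epsilon\le1/(20m^2)$. Then there are a permutation matrix $\mathcal P$ and a diagonal matrix $D_q$ with entries $q_k\in[1/(2m),m]$ such that*

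$$
\|A\mathcal P-D_q\|+\|\mathcal P'A^\sharp-D_q^{-1}\|\le C(m)\epsilon .
$$

**Lemma 5.** *Suppose the tuning is admissible and $\varepsilon\le c$. Let $F=S\Gamma F_0$, and let $P_F$ be the orthogonal projection onto its column space. On $\mathcal G\cap\mathcal A_\eta$,*

$$
cI\preceq F'F\preceq CI,\qquad\hat\lambda_K\ge c\lambda,\qquad\|\hat X\hat X'-P_F\|\le C\varepsilon .
$$

*After relabeling the groups, there are $q_k\in[c,C]$ and $\zeta\in\mathbb R^K$ with*

$$
\|\hat XP-FD_q\|\le C\varepsilon,\qquad\hat b_k=\frac{\sqrt\beta}{q_k}(1+\zeta_k),\qquad\|\zeta\|_\infty\le C,\qquad\|\zeta\|^2\le CK\varepsilon^2.
$$

These lemmas lead to the upper bound.

**Theorem 1.** *In the model of Definition 1, let Assumptions 1 and 2 hold and let the tuning be admissible. Then*

$$
\mathbb E\{\mathcal L(\hat\Pi,\Pi)\mathbf 1_{\mathcal A_\eta}\}\le C\{R^*(\lambda^{-2})+\Psi(x_\eta)\}.
$$

*If Assumption 3 also holds, then*

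$$
\mathbb E\{\mathcal L(\hat\Pi,\Pi)\mathbf 1_{\mathcal A_\eta}\}\le C\{R^*(\lambda^{-2})+R(x_\eta)\}.
$$

**Corollary 1.** *In the model of Wang & Xu (2026), let their Assumptions 1–5 hold and let $K\le\sqrt N$. Algorithm 1 with $\tau=\infty$ and a large fixed $L$ satisfies*

$$
\mathcal L(\hat\Pi,\Pi)=O_p\big(1/d_{\min}+N/T\big).
$$

*Their vertex-search Assumption 6 is not needed, and their growth condition (21) implies $K=o(\sqrt N)$.*

#### 2.3.4 Optimality

Fix $K\ge2$ and $C_0\ge4$. A *degree profile* is a sequence $100\log N\le d_1^\circ\le\dots\le d_N^\circ$ whose sum $V^\circ$ satisfies $(d_N^\circ)^2\le V^\circ/16$. Up to its constant, the last inequality is forced by Assumption 1 (Appendix B). Let

$$
0<\lambda\le\frac1{2K+4},\quad0<\rho\le\frac12,\quad T\ge N,\quad\eta=C_*\sqrt{N/T},\quad x=\frac{V^\circ}{\rho^2\lambda^2T},
$$

where $C_*$ is a sufficiently large constant depending on $K$.

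Let $\mathfrak C_1$ contain all laws in Definition 1, with these values of $\lambda$ and $\rho$, that satisfy Assumptions 1 and 2 and

$$
d_i\ge d_i^\circ\ \text{ for all }i,\qquad V\le2V^\circ,\qquad\mathbb P(\mathcal A_\eta)\ge0.9 .
$$

Let $\mathfrak C_2$ be the subclass in which Assumption 3 holds. Define $\operatorname{Risk}(\mathfrak C)$ as the infimum of the numbers $r$ for which some estimator has $\sup_{\mathfrak C}\mathbb P(\mathcal L>r)\le1/4$. In the next two theorems, $R$ and $\Psi$ are computed from $d^\circ$, $N$ is large, and constants depend only on $K,C_0,C_*$.

**Theorem 2.** *For every degree profile,*

$$
\operatorname{Risk}(\mathfrak C_1)\asymp R(\lambda^{-2})+\Psi(x),\qquad\operatorname{Risk}(\mathfrak C_2)\asymp R(\lambda^{-2})+R(x).
$$

The slower rate persists when the weight law is restricted. Put

$$
\delta_1^2=\frac N{V^\circ}+\frac{\log N}{(d_1^\circ)^2},\qquad\eta_1=\frac1\rho\sqrt{\frac NT}.
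$$

**Theorem 3.** *Restrict $\mathfrak C_1$ to two-path weights with $u_i=1/2$ and any given common concentration $\kappa$.*

(i) *If $\delta_1\le\eta_1$, the risk still has order $R(\lambda^{-2})+\Psi(x)$.*

(ii) *If $\delta_1\log N\le\eta_1\le\lambda^2/\log N$, this remains true when the panel must also be Gaussian given $W$.*

### 2.4 Interpretation and limits

In $\mathfrak C_2$, node $i$ contributes

$$
\min\Big[1,\ \frac{1+V/(\rho^2T)}{\lambda^2d_i}\Big]
$$

to the average error. In $\mathfrak C_1$, the panel error acts as a budget that can be concentrated on a few nodes. Hiding the membership of a node costs an amount proportional to its degree, so the least favorable panel spends the budget on the smallest degrees. By (3), consistency is possible in either class exactly when $R(\lambda^{-2}+x)\to0$.

The results have the following limits.

- The upper bounds concern Algorithm 1, not PartialCorr-Mixed-SCORE, and we claim polynomial running time only for fixed $K$.
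- The algorithm needs neither $\lambda$ nor individual degrees, but a finite $\tau$ requires the order of $\rho\delta$.
- The lower bounds are for fixed $K$ and $\phi\le1$.
- The panel terms in Theorem 2 are proved with nonrandom weights. Theorem 3 uses heavy-tailed panels in part (i) and non-mixing Gaussian panels in part (ii). We do not claim that the panel terms are optimal for serially independent Gaussian data with two-path weights, where individual links may become detectable.

## 3 Examples

**Dominant units.** Suppose $d_{\min}\ge c\bar d$ and $\eta\asymp\sqrt{N/T}$. Since $R^*(x)\le C_0x/d_{\min}$ and $\Psi(x)\le x/d_{\min}$, Theorem 1 gives the rate

$$
\frac1{\lambda^2}\Big(\frac1{\bar d}+\frac N{\rho^2T}\Big),
$$

however large $d_{\max}/d_{\min}$ is. For fixed $K$, this rate, capped at one, is minimax with two-path weights for every $T\ge N$. Indeed, Theorem 3(i) applies when $\eta_1\ge\delta_1$. Otherwise the first term dominates, and its lower bound is proved with two-path weights.

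**Peripheral units.** Fix $K,\lambda,\rho$. Let $\lfloor N^{7/8}\rfloor$ nodes have degree $N^{3/8}$, let the rest have degree $N^{1/2}$, and let $T=\lceil N^{5/4}\rceil$. Then $x\asymp N^{1/4}$ and

$$
\operatorname{Risk}(\mathfrak C_1)\asymp N^{-1/8},\qquad\operatorname{Risk}(\mathfrak C_2)\asymp N^{-1/4}.
$$

By (3), this gap is the widest possible. Theorem 3(ii) applies, so $N^{-1/8}$ is also the minimax rate for two-path weights and Gaussian panels. Formula (1) would give $N^{-1/4}\log^2N$, which is therefore unattainable.

## 4 Conclusion

With unequal degrees, the accuracy of membership estimates from a panel depends on the whole degree sequence and on what is known about the sampling error. We determined the minimax rate under operator-norm concentration and under an added variance condition, and one estimator attains both. Open problems include a vertex step that is polynomial in $K$, lower bounds for growing $K$, and expected degrees below $\log N$.

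## References

Benaych-Georges, F., Bordenave, C. & Knowles, A. (2020), 'Spectral radii of sparse random matrices', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56**. arXiv:1704.02945.

Bhattacharyya, C. & Kannan, R. (2019), 'Finding a latent k-simplex in O(k·nnz(data)) time via subset smoothing', arXiv:1904.06738.

Brownlees, C., Guðmundsson, G. S. & Lugosi, G. (2022), 'Community detection in partial correlation network models', *Journal of Business & Economic Statistics* **40**(1), 216–226.

Chevallier, J. & Ost, G. (2024), 'Community detection for binary graphical models in high dimension', arXiv:2411.15627.

Feige, U. & Ofek, E. (2005), 'Spectral techniques applied to sparse random graphs', *Random Structures & Algorithms* **27**(2), 251–275.

Jin, J. & Ke, Z. T. (2017), 'A sharp lower bound for mixed-membership estimation', arXiv:1709.05603.

Jin, J., Ke, Z. T. & Luo, S. (2024), 'Mixed membership estimation for social networks', *Journal of Econometrics* **239**(2), 105369.

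Ke, Z. T. & Wang, J. (2025), 'Optimal network membership estimation under severe degree heterogeneity', *Journal of the American Statistical Association*. arXiv:2204.12087.

Le, C. M., Levina, E. & Vershynin, R. (2017), 'Concentration and regularization of random graphs', *Random Structures & Algorithms* **51**(3), 538–561.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A. & Sanna Passino, F. (2026), 'Spectral clustering of network time series via the sample covariance matrix', arXiv:2608.02922.

Rebrova, E. (2018), 'Constructive regularization of the random matrix norm', arXiv:1809.03926.

Tropp, J. A. (2015), 'An introduction to matrix concentration inequalities', *Foundations and Trends in Machine Learning* **8**, 1–230.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wang, E. & Xu, S. (2026), 'Mixed membership estimation in partial correlation network model', manuscript, University of Mannheim.

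## Appendix A. Proofs

### Proof of Lemma 1

Let $a_*=\min_id_i/\theta_i$, $f_i=a_*\theta_i\sqrt{K/(Vd_i)}$ and $\beta=V/(Ka_*^2)$. The factorization is immediate, and Assumption 2(ii) gives the bounds on $f_i$.

Since $\pi_i'\pi_i\preceq\operatorname{diag}(\pi_i)$, Assumption 2(ii) bounds $F_0'F_0$ and $\Pi'\Pi$ from above. Summing over pure nodes only gives $F_0'F_0\succeq cI$. Also $\lambda\le\|F_0\|^2\lambda_{\min}(\beta B)$.

Next, $p_{ij}\asymp(K/V)\beta\pi_iB\pi_j'$. For $i\in\mathcal I_k$, restrict the identity $\sum_jp_{ij}d_j=1$ to pure $j$. This gives $\beta\sum_lB_{kl}\le C$, and hence $\beta B\preceq CI$ and $p_{ij}\le CK/V$. It also gives, for all $m_j\ge0$,

$$
\sum_jp_{ij}m_j\le C\frac KV\max_l\sum_jm_j\pi_{jl}.
$$

Take $m_j=1$ and $m_j=\min(1,x/d_j)$. ∎

### Proof of Lemma 2

Part (i) follows from Chernoff's inequality, because $0.9d_i\le\mathbb Ed_{W,i}\le d_i$ and $d_i\ge100\log N$.

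Since $W_{ij}^2\le W_{ij}$, we have $\mathbb EZ_{ij}^2\le p_{ij}$ and $\mathbb E\|Z_i\|^2\le C/\bar d$. Recall that a sum of independent variables in $[0,b]$ exceeds $y$ with probability at most $2^{-y/b}$ whenever $y$ is at least six times its mean. With $b=d_{\min}^{-2}$ and $y=C_1\delta^2$, this gives (iv).

For (iii), the variable $\sum_{i\in\mathcal I_k}d_i\|Z_i\|^2$ is a sum over unordered pairs of independent terms in $[0,1]$. Its mean is at most $\mu_k=C\sum_{i\in\mathcal I_k}d_i/\bar d$, and $\mu_k\ge c\sqrt N$. With the required probability, it is at most $6\mu_k$ for all $k$. The irregular nodes of $\mathcal I_k$ then have total degree at most $6\mu_k\bar d/C_1$, which proves (iii) for large $C_1$.

For (ii) we use two results of Benaych-Georges et al. (2020, Theorem 2.5 and Lemma 4.1). Let $H$ be symmetric with independent centered upper-triangular entries such that

$$
\sum_j\mathbb EH_{ij}^2\le1,\qquad\mathbb EH_{ij}^2\le K/N,\qquad|H_{ij}|\le1/2,\qquad2\le N^{1/13}K^{-1/12}.
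$$

First, for $u\ge1$, the nonbacktracking matrix of $H$ has spectral radius at least $u$ with probability at most $CN^{3-c\log u}$. Second, a real $u$ with $|u|>1/2$ is an eigenvalue of that matrix if and only if $M(u)-H(u)$ is singular, where

$$
H(u)_{ij}=\frac{uH_{ij}}{u^2-H_{ij}^2},\qquad M(u)=\operatorname{diag}\Big(1+\sum_j\frac{H_{ij}^2}{u^2-H_{ij}^2}\Big).
$$

We follow the argument of their Proposition 4.2 but keep the individual row norms. Take a large universal $u_0\ge2$. With probability at least $1-CN^{-2}$, the matrix $M(u)-H(u)$ is nonsingular for all $|u|\ge u_0$. It tends to $I$ as $|u|\to\infty$, so it is positive definite at $u=\pm u_0$. That is, $\pm H(u_0)\preceq M(u_0)$. Every symmetric $A$ satisfies $\pm A\preceq\operatorname{diag}(\sum_j|A_{ij}|)$, and $|u_0H(u_0)_{ij}-H_{ij}|\le H_{ij}^2$. Therefore

$$
\pm H\preceq C\operatorname{diag}(1+\|H_i\|^2).\tag{4}
$$

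By Lemma 1(ii), $\tilde Z=Z/(C\delta)$ satisfies $\sum_j\mathbb E\tilde Z_{ij}^2\le1$ and $\mathbb E\tilde Z_{ij}^2\le K/N$. Write $\tilde Z=Z^s+Z^b$, where $Z^b$ holds the entries above $1/2$. Then

$$
\pm Z^b\preceq2\operatorname{diag}(\|\tilde Z_i\|^2),\qquad\|\mathbb EZ^b\|\le2 .
$$

Apply (4) to $H=Z^s-\mathbb EZ^s$, for which $\|H_i\|^2\le2\|\tilde Z_i\|^2+2$. We obtain $\pm(Z-\mathbb EZ)\preceq C\delta D_r$. Finally, $\mathcal M-\mathbb EZ$ is diagonal with entries

$$
\mathcal M_{ii}=(\Omega_{ii}p_{ii})^{1/2}\le C\sqrt{K/V}\le C\delta.\tag{5}
$$

This proves (ii). ∎

### Proof of Lemma 3

We have $\hat\Lambda=\Lambda^{1/2}(I+\mathcal E)^{-1}\Lambda^{1/2}$. Hence $\hat M=M_W+E_1+E_2+E_3$, where

$$
E_1=\frac{\sigma^2}\phi\Lambda^{1/2}\mathcal E\Lambda^{1/2},\qquad E_2=-\frac{\sigma^2}\phi\Lambda^{1/2}\mathcal E^2(I+\mathcal E)^{-1}\Lambda^{1/2},\qquad E_3=-\operatorname{diag}(E_1+E_2).
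$$

Since $(\sigma^2/\phi)\|\Lambda\|\le2/\rho$,

$$
\|E_1\|\le2\eta/\rho,\qquad\|E_2\|\le4\eta^2/\rho\le\min(2\delta,4\delta^2),\qquad\|E_3\|\le4\delta.\tag{6}
$$

Now $\Delta=\Gamma(Z-\mathcal M)\Gamma+E_1+E_2+E_3$, so Lemma 2 gives the first claim.

From $\frac23\Lambda\preceq\hat\Lambda\preceq2\Lambda$ we get $\hat H=\hat\rho\hat M$ with $\rho/2\le\hat\rho\le3\rho/2$. Also

$$
\|Z_i\|/2-8\delta\le\|\hat M_i\|\le2\|Z_i\|+8\delta .
$$

This proves both claims about $\mathcal S$ for finite $\tau$. For $\tau=\infty$, use Lemma 2(iv). ∎

### Proof of Lemma 4

We have $\|A^{-1}\|\le2m$ and $AA^\sharp-I=A(A^\sharp A-I)A^{-1}$. Both products are therefore within $\epsilon'=2m^2\epsilon\le1/10$ of $I$, and their off-diagonal parts have norm at most $2\epsilon'$. We use repeatedly that the operator norm is monotone in the entries of a nonnegative matrix.

Fix $k$. The rank-one matrix $A^\sharp_{\cdot k}A_{k\cdot}$ is nonnegative and entrywise at most $A^\sharp A$, so its off-diagonal part has norm at most $2\epsilon'$. Its norm is at least its trace, which is $(AA^\sharp)_{kk}\ge1-\epsilon'$. Some diagonal entry therefore satisfies $A^\sharp_{lk}A_{kl}\ge1-3\epsilon'$.

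Two values of $k$ cannot share the same $l$, because $(A^\sharp A)_{ll}\le1+\epsilon'<2(1-3\epsilon')$. After a permutation we may thus assume $|A_{kk}A^\sharp_{kk}-1|\le3\epsilon'$ for all $k$. Both factors then lie in $[1/(2m),m]$. For $k\ne l$,

$$
A_{kl}+A^\sharp_{kl}\le2m(A_{kl}A^\sharp_{ll}+A_{kk}A^\sharp_{kl})\le2m(AA^\sharp)_{kl}.
$$

So the off-diagonal parts of $A$ and $A^\sharp$ have norm at most $4m\epsilon'$. Take $q_k=A_{kk}$. ∎

### Proof of Lemma 5

By Lemmas 1–3, $\sum_{i\in\mathcal I_k}F_{ik}^2\ge c$ and $\|F\|\le C$, with constants depending only on $C_0$. This gives the bounds on $F'F$. Lemma 3 also gives

$$
\|S\hat MS-\beta FBF'\|\le C\delta.\tag{7}
$$

The claims about $\hat\lambda_K$ and $\hat X\hat X'$ follow from Lemma 1(i), Weyl's inequality and the Davis–Kahan theorem.

Define $U_*$ by

$$
(U_*)_{ik}=F_{ik}\mathbf 1\{i\in\mathcal I_k\}\Big/\sum_{j\in\mathcal I_k}F_{jk}^2 .
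$$

Then $U_*\ge0$, $\|U_*\|\le C$ and $U_*'F=I$. Averaging over many pure nodes to control operator-norm noise is the idea behind subset smoothing (Bhattacharyya & Kannan 2019).

The triple $(\hat X'F,F,U_*)$ is feasible in Step 4 and has value at most $C\varepsilon$. Since $1/N\le C\varepsilon$, so does the computed solution. Put $A=U_*'\tilde F\ge0$ and $A^\sharp=\tilde U'F\ge0$. Their norms are at most $C_2L$, where $C_2$ depends only on $C_0$.

The matrix $FU_*'$ fixes the columns of $F$, and $\|(I-P_F)\hat XP\|\le C\varepsilon$. Hence $\|\hat XP-FA\|\le C\varepsilon$, and so $\|A^\sharp A-I\|\le C\varepsilon$. After relabeling, Lemma 4 gives

$$
\|\hat XP-FD_q\|\le C\varepsilon,\qquad D_q\tilde U'F=I+\Xi,\qquad\|\Xi\|\le C\varepsilon .
$$

Let $\alpha_k\ge0$ be row $k$ of $I+\Xi$. By (7) and $\beta\ge c\lambda$,

$$
q_k^2\tilde b_k^2/\beta=\alpha_kB\alpha_k'+O(\varepsilon).
$$

Nonnegativity gives $\alpha_kB\alpha_k'\ge\alpha_{kk}^2$. The triangle inequality gives $(\alpha_kB\alpha_k')^{1/2}\le1+\|\Xi_kB^{1/2}\|$. Thus $\tilde\zeta_k=q_k\tilde b_k/\sqrt\beta-1$ satisfies

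$$
-C\varepsilon\le\tilde\zeta_k\le\|\Xi_kB^{1/2}\|+C\varepsilon .
$$

Since $\|\Xi B^{1/2}\|_F^2\le\|\Xi\|^2\operatorname{tr}B$, we get $\|\tilde\zeta\|^2\le CK\varepsilon^2$.

In particular, every $\tilde\zeta_k\ge-1/2$ and some $\tilde\zeta_k\le1$. If $L\ge4C_2^2$, the cap $L^3\min_l\tilde b_l$ therefore lies between $\max_k\sqrt\beta/q_k$ and $C\sqrt\beta$. Capping can only move $\tilde\zeta_k$ toward zero, and it makes the result bounded. ∎

### Proof of Theorem 1

Put $\ell=\bar d\varepsilon^2=\lambda^{-2}+x_\eta$ and $\varrho=R^*(\lambda^{-2})+R(x_\eta)$. By (3),

$$
c/N\le\min(1,\varepsilon^2)\le4R(\ell)\le4\varrho .
$$

Because $\mathcal L\le2$, we may assume that $N$ is large and $\varepsilon\le c$. We may also work on $\mathcal G\cap\mathcal A_\eta$. Write $\mathbb E_*$ for expectation restricted to this event. For a matrix $A$ with $N$ rows, define

$$
\operatorname{cost}(A)=\frac1N\sum_i\min\Big(1,\frac{V\|A_i\|^2}{Kd_i}\Big).
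$$

The cost of a sum of two matrices is at most twice the sum of their costs.

*Step 1: reduction to the noise.* Let $\Phi=\hat X\operatorname{diag}(\hat\lambda)^{-1}PD_q^{-1}$ and $Q=\beta BF'\Phi$. Then $S\Phi=\Phi$, $\|\Phi\|\le C/\lambda$ and $S\hat MS\Phi=\hat XPD_q^{-1}$. By (7) and Lemma 5, $\|FQ-F\|\le C\varepsilon$, so $\|Q-I\|\le C\varepsilon$.

Since $\hat M\Phi=\Gamma F_0Q+\Delta\Phi$, the vector $y_i$ is a positive multiple of

$$
(\pi_i+\xi_i)\operatorname{diag}(\mathbf 1+\zeta),\qquad\xi_i=\pi_i(Q-I)+\frac{(\Delta\Phi)_i}{\Gamma_{ii}f_i}.
$$

Write this vector as $\pi_i+v_i$. When $|v_i\mathbf 1|\le1/2$, its normalized version differs from $\pi_i$ by $\{v_i-(v_i\mathbf 1)\pi_i\}/(1+v_i\mathbf 1)$. Projection onto the simplex does not increase this distance. With $\mathsf I=[I_K,\mathbf 1]$, we obtain in all cases

$$
\|\hat\pi_i-\pi_i\|^2\le C\min\Big\{1,\ \sum_k\pi_{ik}\zeta_k^2+\|\xi_i\mathsf I\|^2+(\xi_i\zeta)^2\Big\}.
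$$

Now use $\sum_i\pi_{ik}\le CN/K$, $\|\Pi\|^2\le CN/K$, $\|\mathsf I\|_F^2=2K$ and $\|\zeta\|^2\le CK\varepsilon^2$. These give

$$
\mathcal L\le C\{\varepsilon^2+\operatorname{cost}(\Delta\Phi\mathsf I)+\operatorname{cost}(\Delta\Phi\zeta)\}.\tag{8}
$$

*Step 2: a deterministic approximation of $\Phi\mathsf I$.* Put $G=(F_0'F_0)^{-1}(\beta B)^{-1}\mathsf I$ and $\Upsilon=F_0G$. Then

$$
\|\Upsilon\|_F^2\le\frac{CK}{\lambda^2},\qquad\sum_i\frac{\|\Upsilon_i\|^2}{d_i}\le\frac KV\|\Pi G\|_F^2\le\frac{CK}{\lambda^2\bar d}.\tag{9}
$$

Let $\Phi_1=F(F'F)^{-1}(\beta B)^{-1}$. We have $P_F\Phi=\Phi_1Q$ and $\|(I-P_F)\Phi\|\le C\varepsilon/\lambda$, so $\|\Phi-\Phi_1\|\le C\varepsilon/\lambda$. With $J=S\Gamma$,

$$
\Phi_1\mathsf I=J\Upsilon+F(F'F)^{-1}F_0'(I-J^2)\Upsilon .
$$

Hence $\|\Phi_1\mathsf I-\Upsilon\|_F\le C\|(I-J)\Upsilon\|_F$. On $\mathcal S$ we have $r_i\le C$. Off $\mathcal S$ we have $\Phi_i=0$, and node $i$ is irregular. It follows that

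$$
\|D_r^{1/2}(\Phi\mathsf I-\Gamma^{-1}\Upsilon)\|_F^2\le\frac{CK\varepsilon^2}{\lambda^2}+C\sum_ig_i\|\Upsilon_i\|^2,
$$

where $g_i=(1-d_{W,i}/d_i)^2+r_i\mathbf 1\{i\text{ irregular}\}$.

The first term of $g_i$ has mean at most $C/d_i$. An irregular node has $\|Z_i\|^2\ge\max(\delta^2,2\mathbb E\|Z_i\|^2)$, and so $r_i\le8\delta^{-4}(\|Z_i\|^2-\mathbb E\|Z_i\|^2)^2$. By Lemma 1(ii),

$$
\operatorname{Var}\|Z_i\|^2\le\sum_j\frac{p_{ij}}{d_id_j}\le\frac{CR^*(1)}{\bar dd_i}.
$$

Since $\delta^{-2}\le\bar d$ and $1/(4\bar d)\le R^*(1)\le\varrho$, we get $\mathbb Eg_i\le C\bar d\varrho/d_i$. By (9),

$$
\mathbb E_*\|D_r^{1/2}(\Phi\mathsf I-\Gamma^{-1}\Upsilon)\|_F^2\le CK\varrho/\lambda^2.\tag{10}
$$

*Step 3: four sources of error.* Write $\Delta\Phi\mathsf I=A_1+A_2+A_3+A_4$, where

$$
\begin{aligned}
A_1&=\Gamma(Z-\mathbb EZ)\Upsilon,&A_2&=E_1\Gamma^{-1}\Upsilon,\\
A_3&=\{E_3\Gamma^{-1}-\Gamma\operatorname{diag}(\mathcal M)\}\Upsilon,\quad&A_4&=E_2\Gamma^{-1}\Upsilon+\Delta(\Phi\mathsf I-\Gamma^{-1}\Upsilon).
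\end{aligned}
$$

*Network noise.* Put $m_i=\min\{1,1/(\lambda^2d_i)\}$ and $\omega_i=(\lambda^2V/K)\sum_jp_{ij}\|\Upsilon_j\|^2$. Independence within each row of $Z$ gives

$$
\mathbb E_*\operatorname{cost}(A_1)\le\frac CN\sum_i\min\Big(1,\frac{\omega_i}{\lambda^2d_i}\Big)\le\frac CN\sum_i(1+\omega_i)m_i .
$$

Exchanging the sums and using Lemma 1(ii) and (9) gives $\sum_i\omega_im_i\le CNR^*(\lambda^{-2})$. This expected cost is therefore at most $C\varrho$.

*Panel noise.* By (6) and (9), $\|A_2\|_F^2\le CK\eta^2/(\rho\lambda)^2$. The terms $a_i$ averaged in $\operatorname{cost}(A_2)$ lie in $[0,1]$ and satisfy $N^{-1}\sum_id_ia_i\le Cx_\eta$. Hence $\operatorname{cost}(A_2)\le C\Psi(x_\eta)$.

Under Assumption 3, condition on $W$, which determines $\Lambda$ and $\Gamma$. Each row of $A_2$ then has second moment at most $CK\eta^2/(N\rho^2\lambda^2)$. Hence $\mathbb E_*\operatorname{cost}(A_2)\le CR(x_\eta)$.

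*Diagonal terms.* By (5) and (6), row $i$ of $A_3$ has norm at most $C\delta\|\Upsilon_i\|$. By (9), $\operatorname{cost}(A_3)\le C\varepsilon^2$.

*Remainder.* Let $A=[A_4,\Delta\Phi\zeta]$. Lemmas 3 and 5, with (6), (9) and (10), give $\mathbb E_*\|D_r^{-1/2}A\|_F^2\le CK\varepsilon^2\varrho$. Split the nodes according to whether $r_i\ell>d_i$. This yields

$$
\operatorname{cost}(A)\le\frac1N\sum_i\mathbf 1\{r_i\ell>d_i\}+\frac{\|D_r^{-1/2}A\|_F^2}{K\varepsilon^2}.
$$

Since $\mathbb Er_i\le C$, Markov's inequality bounds the mean of the first term by $CR(\ell)$. So $\mathbb E_*\operatorname{cost}(A)\le C\varrho$.

Substituting these four bounds in (8) and using $R\le\Psi$ proves both claims. ∎

### Proof of Corollary 1

The degrees of Wang and Xu are $d_i-\Omega_{ii}=d_i\{1+o(1)\}$. Their Assumption 2 therefore gives $d_i\asymp\bar d\gg\log N$, $\Omega_{ii}\le C$, $\lambda\ge c$ and $\rho\ge c$.

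By their Lemmas 1 and 2, the leading population eigenvector has entries $(d_i-\Omega_{ii})^{-1/2}\theta_i\pi_ib_1$. Their Assumption 5 gives $b_{1,k}\asymp K^{-1/2}$, and their Assumption 4 makes these entries of order $N^{-1/2}$. Hence $\theta_i^2\asymp K\bar d/N$ for all $i$. For $i\in\mathcal I_k$ we have $d_i\ge\theta_i\sum_j\theta_j\pi_{jk}$, so $\sum_j\pi_{jk}\le CN/K$. Together with their Assumption 1, this verifies our Assumption 2.

For pure $i$, $K\bar d/N\asymp\Omega_{ii}\le C$. Their condition (21) gives $K=o(\bar d)$, and so $K^2=o(N)$.

The choice $\tau=\infty$ is eventually admissible, and the estimator then does not depend on $\eta$. Apply Theorem 1 with $\eta=m\sqrt{N/T}$. Its bound is at most $C(1/d_{\min}+m^2N/T)$. By their Assumption 3, $\mathbb P(\mathcal A_\eta^c)$ is arbitrarily small for large $m$. Markov's inequality completes the proof. ∎

### Proof of Theorem 2

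The upper bounds follow from Theorem 1, (3), monotonicity in the degrees and Markov's inequality. The threshold $L\rho\delta$, with $\delta$ computed from $d^\circ$, is admissible throughout the class.

In the lower-bound constructions, constants depend only on $K$, and $C_*$ is chosen last.

*Step 1: a family of memberships.* Split the ordered nodes into $n_0=\lfloor N/(K+2)\rfloor$ consecutive blocks of size $K+2$ and a remainder. Raise every degree in block $j$ to the block maximum $d_{(j)}$. Call the resulting degrees $d_i$, and their sum $V$. The total increase is at most $(K+2)d_N^\circ=o(V^\circ)$. So $V\le2V^\circ$, and the remainder has total degree at most $V/2$.

Give each block one pure node from every group. Give its other two nodes the memberships

$$
\mathbf 1'/K\pm s_jh_j(e_1-e_2)',\qquad s_j\in\{-1,1\},\quad0\le h_j\le1/K .
$$

Give the remainder the membership $\mathbf 1'/K$. With $z_i=\pi_i-\mathbf 1'/K$ and $\gamma=(2K+4)\lambda\le1$, set

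$$
\Omega_{il}=\frac{d_id_l}V(1+\gamma z_iz_l').
$$

The factor in parentheses lies in $[1/2,2]$, so $\Omega_{il}\le1/8$. This has the required form, with $B\propto(1-\gamma/K)\mathbf 1\mathbf 1'+\gamma I$ and $\theta_i\propto d_i$.

Since $\sum_id_iz_i=0$, the row sums of $\Omega$ are the $d_i$. The nonzero eigenvalues of $\mathcal M$ are $1$ and those of $\gamma\sum_id_iz_i'z_i/V$. The pure nodes make the latter at least $\lambda$. Assumptions 1 and 2 hold with $C_0=4$. Flipping $s_j$ exchanges the two mixed nodes of block $j$.

A nontrivial relabeling contributes at least $4$ per block to the squared distance, through the pure nodes. Hence

$$
\mathcal L(\Pi_s,\Pi_{s'})=16N^{-1}\sum_jh_j^2\mathbf 1\{s_j\ne s_j'\}.
$$

If $\Pi_{\hat s}$ is the member of the family closest to $\hat\Pi$, then $\mathcal L(\hat\Pi,\Pi_s)\ge\mathcal L(\Pi_{\hat s},\Pi_s)/4$.

We now use Assouad's argument. Suppose the total variation distance caused by flipping $s_j$ is at most $0.1$ on average over uniform $s$ and over $j$ with weights $h_j^2$. The weighted fraction of wrong signs then has mean at least $0.45$. It is therefore at least $0.1$ with probability above $1/3$, and

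$$
\operatorname{Risk}\ge0.4N^{-1}\sum_jh_j^2.\tag{11}
$$

We bound total variation by Pinsker's inequality. We also use the following bound, obtained by comparing each block with the preceding one:

$$
NR(y)\le(K+2)\Big\{1+\sum_j\min(1,y/d_{(j)})\Big\}.\tag{12}
$$

Take $\sigma^2=1+\phi$, so that $\Sigma=(I-\rho M_W)^{-1}$ has eigenvalues in $[2/3,2]$. We need two standard facts about centered Gaussian laws.

- The sample covariance of $m$ independent draws from $N(0,A)$ has expected error at most $C\|A\|\sqrt{\operatorname{rank}(A)/m}$ when $m\ge c\operatorname{rank}(A)$ (Vershynin 2018, Theorem 4.7.1).
- If two covariances have the same range and their nonzero eigenvalues lie in $[c,C]$, the Kullback–Leibler divergence is at most a constant times their squared Frobenius distance.

In particular, serially independent Gaussian panels meet the panel conditions of $\mathfrak C_2$.

*Step 2: the network term.* Use two-path weights with $u_i=1/2$ and link probabilities $4\Omega_{il}\le1/2$, and a serially independent Gaussian panel. Flipping $s_j$ changes the probabilities in two rows by a relative amount $O(\lambda h_j)$. The divergence between the laws of $W$ is thus at most $C\lambda^2h_j^2d_{(j)}$, and it bounds the divergence between the panels.

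Take $h_j^2=c\min\{1,1/(\lambda^2d_{(j)})\}$. Since $d_N^\circ\le N$, (11) gives $\operatorname{Risk}\ge c/N$. This absorbs all additive terms of order $1/N$, here and below. By (12), $\operatorname{Risk}\ge cR(\lambda^{-2})$. This step applies to every class in Theorems 2 and 3.

*Step 3: the panel term in $\mathfrak C_2$.* Take $W=\operatorname{offdiag}(\Omega)$, with normalized matrix $M_s^0$ and covariance $\Sigma_s^0$. Its degrees $d_i-\Omega_{ii}$ do not depend on $s$. A change of signs moves entry $(i,l)$ of $M_s^0$ by at most $C\lambda\sqrt{d_id_l}/V$ times the sum of the changes in $z_i$ and $z_l$. Therefore

$$
\|\Sigma_s^0-\Sigma_{s'}^0\|_F^2\le\frac{C\rho^2\lambda^2}V\sum_{j:\,s_j\ne s_j'}h_j^2d_{(j)}.\tag{13}
$$

For an independent Gaussian panel, one flip has divergence at most $Ch_j^2d_{(j)}/x$. Take $h_j^2=c\min(1,x/d_{(j)})$. Then (11) and (12) give $\operatorname{Risk}(\mathfrak C_2)\ge cR(x)$.

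*Step 4: the panel term in $\mathfrak C_1$.* Let $n\le n_0$ be the largest index with $nd_{(n)}\le Nx$, or zero if there is none. If $n<n_0$, nodes beyond block $n+1$ have degree above $Nx/(n+1)$. In all cases $\Psi(x)\le C(n+1)/N$.

We may thus assume $n\ge1$. Set $h_j=h$, a small constant, for $j\le n$, and $h_j=0$ otherwise. It suffices to construct panels to which (11) applies. Put $v=\sum_{j\le n}d_{(j)}/V$, so that $v\le N/(\rho^2\lambda^2T)$. Write $\Sigma^0=\Sigma^0_{\mathbf 1}$. By (13),

$$
\|\Sigma_s^0-\Sigma^0\|\le Ch\sqrt{N/T}\le1/8.\tag{14}
$$

Let $U\in\mathbb R^{N\times n}$ have columns $(e_i-e_{i'})/\sqrt2$, one for each mixed pair $(i,i')$ in the first $n$ blocks. Put $D_s=\operatorname{diag}(s)$ and $O_s=I-UU'+UD_sU'$. This permutation matrix exchanges the pairs with $s_j=-1$, so $\Sigma_s^0=O_s\Sigma^0O_s$. Consequently, the range of $\Sigma_s^0-\Sigma^0$ lies in the column space $\mathcal U$ of $[U,\Sigma^0U]$. This space does not depend on $s$ and has dimension at most $2n$. Let $P_{\mathcal U}$ be the projection onto it.

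Given fewer than $T/2$ positive semidefinite matrices $\mathsf C_1,\mathsf C_2,\dots$, take independent $\xi_f,\tilde\xi_f\sim N(0,\mathsf C_f)$ and set

$$
Y_t=\sum_f\{\xi_f\cos(2\pi ft/T)+\tilde\xi_f\sin(2\pi ft/T)\}.\tag{15}
$$

This process is stationary and Gaussian with covariance $\sum_f\mathsf C_f$. Orthogonality of the Fourier frequencies gives $\hat\Sigma=\frac12\sum_f(\xi_f\xi_f'+\tilde\xi_f\tilde\xi_f')$. We use two disjoint sets of frequencies.

- A *wide band* of $\lfloor T/8\rfloor$ frequencies shares equally the covariance $\Sigma^0-P_{\mathcal U}/4$.
- A *narrow band* of $m=\lceil nT/N\rceil\le T/4+1$ frequencies shares equally the covariance $P_{\mathcal U}/4+\Sigma_s^0-\Sigma^0$.

The second covariance has range $\mathcal U$ and nonzero eigenvalues in $[1/8,3/8]$. The two add up to $\Sigma_s^0$, and

$$
\mathbb E\|\hat\Sigma-\Sigma_s^0\|\le C\big(\sqrt{N/T}+\sqrt{n/m}\big)\le C\sqrt{N/T}.
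$$

So the law belongs to $\mathfrak C_1$. Only the narrow band depends on $s$. By (13), one flip has divergence at most $Cm\rho^2\lambda^2h^2d_{(n)}/V\le Ch^2$. Thus (11) applies for small $h$. ∎

### Proof of Theorem 3

With random weights, the panel must also conceal which node of a pair owns each realized link. The next lemma does this.

**Lemma 6.** *Let $H(s)$, $s\in\{-1,1\}^n$, be symmetric $2n\times2n$ matrices with zero diagonal. Suppose each entry depends on at most two coordinates of $s$. Suppose also that the matrix $\bar H$ of absolute values does not depend on $s$, and that $\|\bar H\|<\epsilon$. For any $a\ge2$ there are positive semidefinite $\mathsf C_1(s),\dots,\mathsf C_{2n}(s)$ such that:*

(i) *$\sum_j\mathsf C_j(s)=\mathsf C^0+H(s)$, where $\mathsf C^0$ does not depend on $s$ and $\|\mathsf C^0\|\le2a\epsilon$;*

(ii) *independent $\xi_j\sim N(0,\mathsf C_j(s))$ satisfy $\mathbb E\|\sum_j\xi_j\xi_j'\|\le Ca\epsilon\log(4n)$;*

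(iii) *the divergence of their joint law under one flip, averaged over the $n$ flips, is at most $C/a^2$.*

*Proof.* The vector $w=(\epsilon I-\bar H)^{-1}\mathbf 1$ is positive and satisfies $\bar Hw\le\epsilon w$. Order the coordinates so that $w$ is nondecreasing, and set

$$
\mathsf C_j=a\epsilon\,e_je_j'+a\sum_{l>j}\bar H_{jl}\frac{w_j}{w_l}e_le_l'+\sum_{l>j}H_{jl}(s)(e_je_l'+e_le_j').
$$

The inequality $\bar Hw\le\epsilon w$ gives (i). Since $w_j/w_l\le w_l/w_j$ for $l>j$, it also gives $\operatorname{tr}\mathsf C_j\le2a\epsilon$.

Rescale $\mathsf C_j$ to have unit diagonal on its support. The result is $I+e_jb'+be_j'$, where $b_j=0$ and

$$
\|b\|^2=\sum_{l>j}\frac{\bar H_{jl}w_l}{a^2\epsilon w_j}\le\frac1{a^2}.
$$

Its eigenvalues lie in $[1/2,3/2]$, and the rescaling does not depend on $s$. Each entry of $b$ changes sign under at most two flips. So the divergences of $\xi_j$, summed over all flips, total at most $C/a^2$. Summing over $j$ and dividing by $n$ proves (iii).

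For $\xi\sim N(0,\mathsf C)$, Hölder's inequality gives $\mathbb E(\xi\xi')^p\preceq(2p-1)!!\,(\operatorname{tr}\mathsf C)^{p-1}\mathsf C$. Since $(2p-1)!!\le2^pp!$, we have $\mathbb Ee^{u\xi_j\xi_j'}\preceq I+4u\mathsf C_j$ for $u=1/(8a\epsilon)$. For independent symmetric matrices $X_j$,

$$
\mathbb E\lambda_{\max}\Big(\sum_jX_j\Big)\le u^{-1}\log\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{uX_j}\Big)
$$

(Tropp 2015, Theorem 3.6.1). With $X_j=\xi_j\xi_j'$, the right side is at most $u^{-1}\log(2n)+4\|\sum_j\mathsf C_j\|$. This proves (ii). ∎

We now prove the theorem. The upper bound and the network term come from Theorem 2 and its proof. Use the family in Step 4 of that proof. It again suffices to construct panels to which (11) applies.

Draw a two-path network $W$ under $s=\mathbf 1$, and let $\Sigma$ be its covariance matrix. Under $s$, let the true network be $O_sWO_s$. It has the correct law, and its covariance is $\Sigma_s=O_s\Sigma O_s$. The law of $W$ does not depend on $s$, so we may bound distances conditionally on $W$.

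Lemma 2 with $\delta=\delta_1$ gives $\|Z-\mathcal M\|\le C\delta_1$ on $\mathcal G$. On the same event, $\|\Gamma\mathcal M\Gamma-\mathcal M\|^2\le C\|(\Gamma-I)F_0\|_F^2$, whose restricted mean is at most $C\sum_if_i^2/d_i\le C/\bar d$. Thus $\|M_W-\mathcal M\|\le C\delta_1$ with probability at least $0.99$. The nonrandom network is a special case of Definition 1, so the same bound holds for $M^0=M^0_{\mathbf 1}$. With probability at least $0.99$, therefore,

$$
\mathsf N=\Sigma-\Sigma^0\quad\text{satisfies}\quad\|\mathsf N\|\le\nu:=C\rho\delta_1 .
$$

When this fails, use an independent Gaussian panel. This adds at most $0.01$ to each total variation distance. Assume from now on that it holds.

*Part (i).* By (14) and $\delta_1\le\eta_1$, we have $\|\Sigma_s-\Sigma\|\le C_3\sqrt{N/T}$. For $\alpha=\min(2/3,2C_3\sqrt{N/T})$, the matrix $\Sigma_s-(1-\alpha)\Sigma$ is positive semidefinite. Take independent standard Gaussian vectors $g_t,\tilde g_t$ and Bernoulli variables $b_t$ with mean $1/(100T)$. Set

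$$
Y_t=\{(1-\alpha)\Sigma\}^{1/2}g_t+10\sqrt T\,b_t\{\Sigma_s-(1-\alpha)\Sigma\}^{1/2}\tilde g_t .
$$

This stationary panel has covariance $\Sigma_s$. With probability at least $0.99$, every $b_t$ is zero. In that case the panel does not depend on $s$, and $\|\hat\Sigma-\Sigma_s\|$ has mean at most $C\sqrt{N/T}$. So the law is in the class and (11) applies.

*Part (ii).* Let $\mathsf Q=\operatorname{offdiag}(U'\mathsf NU)$ and

$$
\mathsf F=[\,U,\ (I-UU')\mathsf NU/\nu\,],\qquad H(s)=\begin{pmatrix}D_s\mathsf QD_s&\nu D_s\\ \nu D_s&0\end{pmatrix}.
$$

The two blocks of $\mathsf F$ have orthogonal ranges, so $\|\mathsf F\|\le1$. Expanding $O_s\mathsf NO_s$ gives

$$
\Sigma_s=\Sigma_s^0+\bar{\mathsf N}+\mathsf FH(s)\mathsf F',
$$

where $\bar{\mathsf N}=(I-UU')\mathsf N(I-UU')+U\operatorname{diag}(U'\mathsf NU)U'$. This matrix does not depend on $s$ and has norm at most $\nu$.

We next bound $\bar H$, writing $|\cdot|$ for entrywise absolute values. By the Neumann series, $\Sigma-I\ge0$ and $\Sigma^0-I\ge0$. Hence $|\mathsf N|\le\mathsf N+2(\Sigma^0-I)$. Let $y$ be the unit vector with $y_i\propto(d_i-\Omega_{ii})^{1/2}$. Then $M^0y=y$ and $0\le M^0\le Cyy'$. It follows that $(M^0)^p\le Cyy'$ for every $p\ge1$, and so $\Sigma^0-I\le C\rho yy'$. The matrix $|U|$ has orthonormal columns supported on the mixed pairs, so

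$$
\big\||\mathsf Q|\big\|\le\big\||U|'|\mathsf N||U|\big\|\le\nu+C\rho v .
$$

Since $v\le\eta_1^2/\lambda^2$, the hypothesis of part (ii) gives $\|\bar H\|<\epsilon:=C\sqrt{N/T}/\log N$.

Apply Lemma 6 with a large constant $a$, and build the process (15) as follows.

- Keep the narrow band of Step 4.
- Add $2n$ frequencies with covariances $\mathsf F\mathsf C_j(s)\mathsf F'$.
- Give the wide band the total covariance $\Sigma^0-P_{\mathcal U}/4+\bar{\mathsf N}-\mathsf F\mathsf C^0\mathsf F'$.

The last matrix does not depend on $s$ and is positive definite for large $N$. Fewer than $T/2$ frequencies are used, because $T\ge N\log^2N$. The covariances add up to $\Sigma_s$, and

$$
\mathbb E(\|\hat\Sigma-\Sigma_s\|\mid W)\le C\sqrt{N/T}+Ca\epsilon\log N\le Ca\sqrt{N/T}.
$$

The law is thus in the class when $C_*$ is large. The average divergence of one flip is at most $C(h^2+a^{-2})$. For small $h$ and large $a$, (11) applies and gives $\operatorname{Risk}\ge cn/N$. ∎

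## Appendix B. Additional Results

**The inequalities (3).** At least half of the nodes have $d_i\le2\bar d$, which gives the first inequality. The choice $a_i=\min(1,x/d_i)$ is feasible in the definition of $\Psi$, so $R\le\Psi$. For $y\ge x$, separating the nodes with $d_i\le y$ gives

$$
\Psi(x)\le R(y)+x/y\le(y/x)R(x)+x/y .
$$

Taking $y=x/\sqrt{R(x)}$ yields $\Psi\le2\sqrt R$. Finally, $R$ is the average of the $K$ nonnegative numbers whose maximum is $R^*$.

**Balance for bounded $K$.** Let $a=B\Pi'\theta$, so that $d_i/\theta_i=\pi_ia$ and $V=\theta'\Pi B\Pi'\theta$. The Cauchy–Schwarz inequality for the form $B$ gives $a_k\le\sqrt V$ and $d_i^2\le\Omega_{ii}V$. On the other hand,

$$
a_k\ge\sum_{i\in\mathcal I_k}\theta_i=a_k^{-1}\sum_{i\in\mathcal I_k}d_i .
$$

Assumption 2(i) therefore gives $\max_ka_k/\min_ka_k\le\sqrt{C_0K}$. The other two bounds in Assumption 2(ii) hold trivially once $C_0\ge K$.
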